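\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\BB}{\mathcal B}
\newcommand{\be}{\mathbf e}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title{\textbf{Minimax estimation for the damping factor of an SPDE
in two space dimensions with stochastic volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately the damping parameter
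$\alpha\in(0,2)$ of a parabolic stochastic partial differential equation (SPDE)
in two space dimensions can be estimated when all other coefficients are unknown functions.
The volatility is a predictable random field with spatial H\"older regularity $s$
and no regularity in time.
For $m$ sites and $N\asymp m$ sampling times, the minimax rate is
$(mN)^{-\nu/2}$ with $\nu=\min\{1,s,s+1-\alpha\}$,
and uniformly consistent estimation is impossible if $\nu<0$.
The rate is attained, without knowledge of $s$, by an estimator based on spatial
autocovariances of high order increments.
The estimator based on quadratic variations at two resolutions is not uniformly
consistent in this model.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Damping factor, high frequency spatio-temporal data, minimax rate,
$Q$-Wiener process, semiparametric estimation, stochastic volatility.
\end{abstract}

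\section{Introduction}
Let $D=(0,1)^2$. Our model is the parabolic SPDE
\begin{equation}\label{spde}
\begin{split}
\dd X_t(x)&=\{-A_\theta X_t(x)+f_t(x)\}\dd t+\sigma_t(x)\dd W_t^Q(x),
\quad (t,x)\in[0,1]\times D,\\
-A_\theta&=\sum_{i,j=1}^2\theta_2^{ij}(x)\pd_i\pd_j+\theta_1(x)\cdot\nabla+\theta_0(x),
\end{split}
\end{equation}
with $X_0=\xi$ and $X_t=0$ on $\pd D$.
The noise has covariance operator $Q=(\mu_0-\nabla^2)^{-\alpha}$,
where $\nabla^2$ is the Dirichlet Laplacian.
We want to estimate the damping parameter $\alpha$ from observations at $m$ sites and
$N$ times, where $m\asymp N$.
The functions $\theta_0,\theta_1,\theta_2$, the random fields $f,\sigma,\xi$
and the number $\mu_0$ are unknown.

For high frequency inference on parabolic SPDEs, we refer to
Bibinger and Trabs \cite{BT}, Cialenco and Huang \cite{CH},
Hildebrandt and Trabs \cite{HT} and Tonaki et al.\,\cite{TKU23,TKU24}.
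When the coefficients are constant, Bossert \cite{Bos} estimated $\alpha$ from temporal
increments. Tonaki et al.\,\cite{TKUd} reached the rate $(mN)^{-1/2}$
by comparing quadratic variations of triple increments on two grids related by parabolic
scaling. They went on to use such estimators in the estimation of the
coefficients \cite{TKU25,TKU26}, and found that a bias in $\alpha$ strongly affects the
other estimates.
The closest result with stochastic volatility is due to Chong \cite{Cho}.
He estimated the correlation index of a Riesz noise, corresponding to $\alpha\in(0,1)$,
at the rate $N^{-1/2}$ from finitely many sites.
His volatility is twice differentiable in space, and in time it is the sum of a
semimartingale and a process of H\"older order above $1/2$.
Lower bounds for parameters of the operator are given in \cite{HT} and by
Pasemann and Rei{\ss} \cite{PR}. We know of no lower bound for $\alpha$ under an
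unknown volatility field.

An attractive feature of the estimator in \cite{TKUd} is that every unknown coefficient
cancels from it. This raises the question of how far the roughness of the noise can be
separated from the rest of the equation.
We answer it for random fields $f$ and $\sigma$ that are H\"older continuous of order $s$
in space and only measurable in time, a customary type of assumption in the analytic
theory of SPDEs (Krylov \cite{Kry}).
Up to logarithmic factors, the minimax rate is
\begin{equation}\label{nu}
(mN)^{-\nu/2},\qquad \nu=\nu(s,\alpha)=\min\{1,\ s,\ s+1-\alpha\}.
\end{equation}
Thus the parametric exponent survives if and only if $s\ge\max\{1,\alpha\}$,
and there is no uniformly consistent estimator if $s<\alpha-1$.
Parabolic scaling is not available in this model. Our estimator uses instead
that the heat flow acts locally over a short time, whereas the correlations of the noise
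have a power tail.
For the lower bound, we construct volatility fields that imitate a change of $\alpha$.

Section \ref{sec2} contains the estimator, its risk bound and the lower bounds.
All proofs are collected in Section \ref{sec3}.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
For $l\in\mathbb N^2$, put $e_l(x)=2\sin(\pi l_1x_1)\sin(\pi l_2x_2)$ and
$\lambda_l=\pi^2|l|^2$. With independent standard $(\mathcal F_t)$-Wiener processes $w_l$, let
\begin{equation*}
W_t^Q=\sum_{l\in\mathbb N^2}(\lambda_l+\mu_0)^{-\alpha/2}e_lw_l(t),\qquad \alpha\in(0,2).
\end{equation*}
Let $G_t(x,z)$ be the kernel of the Dirichlet semigroup $P_t=\ee^{-tA_\theta}$,
and let $\langle\cdot,\cdot\rangle$ be the unweighted $L^2$-inner product.
The mild solution of \eqref{spde} is
\begin{equation}\label{mild}
X_t(x)=P_t\xi(x)+\int_0^tP_{t-u}f_u(x)\dd u
+\int_0^t\langle G_{t-u}(x,\cdot)\sigma_u,\dd W_u^Q\rangle .
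\end{equation}
For $s\in(0,1]$, $\|F\|_s$ is the sum of the supremum norm and the $s$-H\"older seminorm
of $F$ on $\overline D$. For $s\in(1,2]$, $\|F\|_s=\|F\|_\infty+\|\nabla F\|_{s-1}$.
Given $s\in(0,2]$ and $L\ge1$, we put $\gamma=s\wedge1$ and impose two conditions.
\begin{description}
\item[\textbf{[A1]}]
The entries of $\theta_0,\theta_1,\theta_2$ are deterministic and have
$\|\cdot\|_\gamma$-norm at most $L$. The matrix $\theta_2(x)$ is symmetric with
eigenvalues at least $1/L$. Moreover, $-2\pi^2+1/L\le\mu_0\le L$,
and $\xi$ is $\mathcal F_0$-measurable with $\EE[\|\xi\|_{L^2}^2]\le L$.
\item[\textbf{[A2]}]
The fields $f$ and $\sigma$ are predictable. Almost surely, for all $t$,
$\|f_t\|_s+\|\sigma_t\|_s\le L$, and $\sigma_t\ge1/L$ on $D_b=[b,1-b]^2$.
\end{description}
Here $b\in(0,1/2)$ is fixed. The fields $f$ and $\sigma$ may depend on $W^Q$ and on $X$.
For a compact interval $I\subset(0,2)$, let $\mathcal M(s,L,I)$ be the set of all models
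that satisfy [A1], [A2] and $\alpha\in I$.
The model of \cite{TKUd} is the case of constant $\theta$ with scalar $\theta_2$, $f=0$ and
$\sigma_t(x)=\sigma\ee^{-\theta_1\cdot x/(2\theta_2)}$.

Put $\Delta=1/N$, $\delta=(1-2b)/m_1$, $m=m_1^2$ and $\GG=(b,b)+\delta\mathbb Z^2$.
The points of $\GG\cap D_b$ are called sites. As in \cite{TKUd}, the data are
\begin{equation*}
\mathbb X_{m,N}^{(b)}=\{X_{i\Delta}(x):\ i=1,\ldots,N,\ x\in\GG\cap D_b\},
\end{equation*}
and $\delta^2/\Delta$ stays in a compact subset of $(0,\infty)$ as $N\to\infty$.
In particular, $(mN)^{-1/2}\asymp\delta^2$.

\subsection{Estimation of the damping parameter $\alpha$}
Let $p=2\lceil(\log N)^2\rceil$, $T=(p+1)\Delta$ and $n=\lfloor1/T\rfloor$.
On each time block of length $T$, we take one difference of order $p$:
\begin{equation*}
Y_i(x)=\sum_{j=0}^pc_jX_{iT+(j+1)\Delta}(x),\qquad
c_j=\frac{(-1)^j}{2^p}\binom pj,\qquad i=0,\ldots,n-1.
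\end{equation*}
Fix a nonzero taper $\omega\in C_c^\infty((b,1-b)^2)$, and regard $\omega Y_i$ as zero
outside $D_b$. With $\be=(1,0)$ and the rectangular increment
$\square F(x)=\sum_{\iota\in\{0,1\}^2}(-1)^{\iota_1+\iota_2}F(x-\delta\iota)$, put
\begin{equation*}
Z_i=\square(\omega Y_i),\qquad
V(r)=\delta^2\sum_{i=0}^{n-1}\sum_{x\in\GG}Z_i(x)Z_i(x+r\delta\be),\qquad r\in\mathbb N.
\end{equation*}
Apart from the taper, $Z_i$ is a high order time difference of the triple increments
of \cite{TKU24}.

We will show that, for large $r$, $V(r)$ is close to $r^{2\alpha-6}$ times an analytic
function of $1/r$. This function is random and unknown, and it absorbs every
first order effect of the other coefficients. We remove it by extrapolating to $1/r=0$.
By Lemma \ref{lemw} below, there are weights $a_r$, indexed by the integers
$p^4\le r\le p^7$, such that
\begin{equation}\label{weights}
\sum_r|a_r|\le2,\qquad \sum_ra_rP(1/r)=P(0)
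\quad\text{for every polynomial $P$ of degree at most $p$.}
\end{equation}
Our estimator $\widehat\alpha$ is the projection onto $[0,2]$ of
\begin{equation}\label{est}
3+\frac1{\log4}\sum_ra_r\log\frac{V(2r)}{V(r)} .
\end{equation}
If one of the ratios is undefined or not positive, we set $\widehat\alpha=1$.

\begin{thm}\label{th1}
Let $s\in(0,2]$, $L\ge1$, and let $I\subset(0,2)$ be a compact interval.
There is a constant $C$ such that, for all large $N$ and every model in $\mathcal M(s,L,I)$,
\begin{equation*}
\EE[|\widehat\alpha-\alpha|]\le(\log N)^C(mN)^{-\nu(s,\alpha)/2}.
\end{equation*}
\end{thm}

\begin{rmk}
\
\begin{enumerate}
\item[(1)]
The estimator does not depend on $s$, $L$ or $I$, and the initial value need not be smooth.
\item[(2)]
The log-ratio form of \eqref{est} follows \cite{Bos,TKUd}.
Removing a smooth unknown factor by a polynomial or series fit is a known device in the
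estimation of long memory, see Moulines and Soulier \cite{MS} and
Andrews and Guggenberger \cite{AG}.
\item[(3)]
The order $p$ and the range of lags are chosen to keep the proof short.
They are far too large for realistic sample sizes, and we make no claim about
finite sample performance.
\end{enumerate}
\end{rmk}

\subsection{Lower bounds}
For a deterministic volatility $\sigma$, let $\PP_{\alpha,\sigma}$ be the law of
$\mathbb X_{m,N}^{(b)}$ when $-A_\theta=\nabla^2$, $f=0$, $\xi=0$ and $\mu_0=0$.
We write $\TV$ for the total variation distance.
The volatilities in the next two theorems depend on $N$.

\begin{thm}\label{th2}
Let $s\in(0,2]$, $\alpha\in(0,2)$ and $s_\alpha=\min\{s,s+1-\alpha\}$.
There are positive constants $C$, $h_0$ and $L_0=L_0(b,s)$ with the following property.
Let $h=(\log N)^{-C}(mN)^{-s_\alpha/2}$ if $s_\alpha\ge0$, and let $h\in(0,h_0]$ be fixed
if $s_\alpha<0$. Then there are deterministic fields $\sigma^{(0)},\sigma^{(1)}$ satisfying
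{\rm[A2]} with $L=L_0$ such that
\begin{equation*}
\TV(\PP_{\alpha,\sigma^{(0)}},\PP_{\alpha+h,\sigma^{(1)}})=\OO(N^{-B})
\quad\text{for every }B>0.
\end{equation*}
\end{thm}

The second result concerns volatilities that are constant in space.
Let $\mathcal Q$ and $\mathcal Q'$ be the averages of the squared triple increments
(time increments of rectangular increments) on the grids with steps $(\Delta,\delta)$ and
$(4\Delta,2\delta)$. The estimator of \cite{TKUd} is
$\check\alpha=\log(\mathcal Q'/\mathcal Q)/\log4$.

\begin{thm}\label{th3}
Let $\alpha\in(0,2)$.
\begin{enumerate}
\item[(i)]
For all $B,\varepsilon>0$, there are deterministic volatilities $\sigma=\sigma_t$,
converging to $1$ in every H\"older norm of order less than $1$ on $[0,1]$, such that
\begin{equation*}
\limsup_{N\to\infty}\TV(\PP_{\alpha,1},\PP_{\alpha+B/\sqrt{mN},\sigma})\le\varepsilon .
\end{equation*}
\item[(ii)]
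Let $\delta^2/\Delta$ be constant. For every sufficiently small fixed $h>0$, there are
deterministic volatilities $\sigma=\sigma_t$ with values in $[1/2,2]$ such that
\begin{equation*}
\liminf_{N\to\infty}\PP_{\alpha+h,\sigma}\bigl(|\check\alpha-(\alpha+h)|\ge h/2\bigr)\ge1/2 .
\end{equation*}
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Let $s\in(0,2]$, let $L$ be sufficiently large, and let $I\subset(0,2)$ be a compact
interval of positive length. If $\max I<1+s$, then for some $C$ and all large $N$,
\begin{equation*}
(\log N)^{-C}\le
\inf_{\widetilde\alpha}\sup_{\mathcal M(s,L,I)}
(mN)^{\nu(s,\alpha)/2}\,\EE[|\widetilde\alpha-\alpha|]\le(\log N)^C,
\end{equation*}
where the infimum is over all estimators based on $\mathbb X_{m,N}^{(b)}$.
If $\max I>1+s$, no estimator is uniformly consistent on $\mathcal M(s,L,I)$.
\end{cor}

\begin{rmk}
\
\begin{enumerate}
\item[(1)]
We do not determine the exact logarithmic factor. Theorem \ref{th3}(i) shows that some loss
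is unavoidable when $\nu=1$: no estimator attains $(mN)^{-1/2}$ uniformly.
\item[(2)]
The two models in Theorem \ref{th2} remain indistinguishable from any polynomial number of
independent copies of the data. The obstruction is therefore the resolution of the grid.
\item[(3)]
That a fluctuating amplitude can shift a scaling exponent is the idea behind the
intermittency corrections of turbulence theory (Kolmogorov \cite{Kol}).
Our fields oscillate rapidly in time, and we do not claim that \eqref{nu} remains optimal
under additional assumptions on time regularity.
\end{enumerate}
\end{rmk}

\section{Proofs}\label{sec3}
\subsection{Preliminaries}
Throughout, $N$ is large. The constants $C,c>0$ do not depend on $N$.
In Subsection \ref{sub1} they are uniform over $\mathcal M(s,L,I)$, and afterwards they may
depend on $\alpha$. We write $a\lesssim a'$ if $|a|\le C(\log N)^Ca'$.
A quantity is \emph{negligible} if it is $\OO(N^{-B})$ for every $B$.
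For example, $p\lesssim1$ and $\ee^{-cp}$ is negligible.
For a kernel $J$, put $J[\phi,\phi']=\iint J(z,z')\phi(z)\phi'(z')\dd z\dd z'$.
We abbreviate $d=|z-z'|$.

Let $g_t(x)=(4\pi t)^{-1}\ee^{-|x|^2/4t}$, and let $q_t(z,z')$ be the Dirichlet heat kernel
of $\nabla^2$ on $D$. Then
\begin{equation}\label{gauss}
0\le q_t(z,z')\le g_t(z-z'),\quad |\nabla^kg_t|\le Ct^{-k/2}g_{2t},\quad
\sum_{x\in\GG}g_t(x-z)\le C(t^{-1}+\delta^{-2}).
\end{equation}
The kernel of $Q$ is
\begin{equation}\label{subord}
K(z,z')=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}\ee^{-\mu_0t}q_t(z,z')\dd t .
\end{equation}
Use the method of images for $t\le1$ and the eigenfunction expansion for $t>1$.
On $D_{b/4}^2$ this gives
\begin{equation}\label{split}
K(z,z')=\frac1{\Gamma(\alpha)}\int_0^1t^{\alpha-1}\ee^{-\mu_0t}g_t(z-z')\dd t+S(z,z'),
\end{equation}
where $S$ is symmetric and has bounded derivatives of all orders in $(z,z',\alpha)$.
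Splitting the integral at $t=d^2$, we get
\begin{equation}\label{Kder}
|\nabla^kK(z,z')|\le C(1+d^{2\alpha-2-k})\log(3/d)\quad\text{on }D_{b/4}^2 .
\end{equation}

\begin{lem}\label{lemw}
For $p\ge4$, there are weights satisfying \eqref{weights}.
\end{lem}
\begin{proof}
Every point of $[0,1]$ is within $p^{-3}$ of a node $p^4/r$.
If $\deg P\le p$, Markov's inequality gives $\max_{[0,1]}|P'|\le2p^2\max_{[0,1]}|P|$.
Hence $|P(0)|\le\max_{[0,1]}|P|\le2\max_r|P(p^4/r)|$.
The Hahn--Banach theorem now provides the weights.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}\label{sub1}
\textbf{Step 1:} We localize $Z_i(x)$ in time and space.

Extend $\theta$ to $\RR^2$ by composing it with the projection onto $\overline D$.
Let $\overline P_t$ and $\overline G_t$ be the corresponding semigroup and kernel on $\RR^2$,
and let $g_t^x$ be the density of $N(0,2t\theta_2(x))$.
Levi's parametrix construction (see \cite[Chapter IV, \S\S11--13]{LSU}) gives, for $t\le1$,
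\begin{equation}\label{levi}
\overline G_t(x,z)\le Cg_{Ct}(z-x),\qquad
|\overline G_t(x,z)-g_t^x(z-x)|\le Ct^{\gamma/2}g_{Ct}(z-x).
\end{equation}
The Feynman--Kac formula and the exponential bound for exit times give
$0\le G_t\le\overline G_t$ and
\begin{equation}\label{FK}
\Bigl|\int\overline G_t(x,z)\dd z-1\Bigr|\le Ct,\qquad
\int(\overline G_t-G_t)(x,z)\dd z\le C\ee^{-c/t}\quad(x\in D_b).
\end{equation}
By \eqref{mild}, \eqref{subord} and \eqref{levi}, $\sup_t\EE[\|X_t\|_{L^2}^2]\le C$.
Hence $\EE[\|P_\Delta X_t\|_\infty^2]\le CN$.

Restart \eqref{mild} at time $iT$. The contribution of $X_{iT}$ to $Y_i(x)$ is
$2^{-p}(1-P_\Delta)^pP_\Delta X_{iT}(x)$.
By \eqref{FK}, for $x\in D_b$ we may replace $(1-P_\Delta)^p$ by $(1-\overline P_\Delta)^p$
at a negligible cost. By \eqref{levi} and a linear change of variables,
\begin{equation*}
\|(1-\overline P_\Delta)^2\|_{L^\infty\to L^\infty}
\le1+\|2g_1-g_2\|_{L^1}+C\Delta^{\gamma/2}\le4-c .
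\end{equation*}
Since $p$ is even, the contribution of $X_{iT}$ is negligible in mean square.

Put $\ell=p\delta$. For $0\le u<T$, let $u_j=(j+1)\Delta-u$, and let $\sum'$ denote the sum
over those $j\le p$ with $u_j>0$. For $x\in D_b$, define
\begin{equation*}
\phi_u^x(z)=\mathbf 1_{\{|z-x|\le\ell\}}{\sum}'c_jG_{u_j}(x,z),\quad
\overline\phi{}_u^x(v)=\mathbf 1_{\{|v|\le\ell\}}{\sum}'c_jg^x_{u_j}(v),\quad
\varkappa_u={\sum}'c_j .
\end{equation*}
Since $\ell^2/T\ge cp$, the parts removed by the indicators are negligible in $L^1$ and
$L^\infty$. The function $\overline\phi{}_u^x$ is even, and \eqref{levi} and \eqref{FK} give
\begin{equation}\label{phi}
\|\phi_u^x\|_{L^1}\le C,\qquad
\|\phi_u^x(x+\cdot)-\overline\phi{}_u^x\|_{L^1}\lesssim\delta^\gamma,\qquad
\int\phi_u^x-\varkappa_u\lesssim\delta^2 .
\end{equation}
For $k\Delta\le u<(k+1)\Delta$ and $1\le k\le p$, we have
$|\varkappa_u|=2^{-p}\binom{p-1}{k-1}$. These $p$ numbers sum to $1/2$, so
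\begin{equation}\label{mass}
\int_0^T\varkappa_u^2\dd u\ge\frac{\Delta}{4p}.
\end{equation}

By \eqref{phi} and evenness, $\int(z-x)\phi_u^x(z)\dd z\lesssim\delta^{1+\gamma}$.
Taylor's formula therefore gives
$\langle\phi_u^x,F\rangle-\varkappa_uF(x)\lesssim\delta^s\|F\|_s$.
Let $\psi_u^x$ be the result of applying $\square$ to $x\mapsto\omega(x)\phi_u^x$.
Since $|\square(\omega F)|\le C\delta^s\|F\|_s$, we obtain
\begin{equation}\label{cancel}
\langle\psi_u^x,F\rangle\lesssim\delta^s\|F\|_s .
\end{equation}
Write $\zeta_x=\sigma_{iT+u}\psi_u^x$, suppressing $i$ and $u$, and put
$M_i(x)=\int_0^T\langle\zeta_x,\dd W_{iT+u}^Q\rangle$.
We apply \eqref{cancel} to $f_{iT+u}$, and use the boundedness of $Q$ on $L^2$ for the
truncated tails. This yields
\begin{equation}\label{ZM}
\EE[(Z_i(x)-M_i(x))^2]^{1/2}\lesssim\delta^{2+s}.
\end{equation}

The function $\zeta_x$ is supported in the ball $B(x,2\ell)$ and is bounded in $L^1$.
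Together with \eqref{cancel}, this gives $\int\zeta_x\lesssim\delta^s$ and
$\int(z-x)\zeta_x(z)\dd z\lesssim\delta^{s\vee1}$. Thus
$\langle\zeta_x,F\rangle\lesssim\sum_{j=0}^2\delta^{s\vee j}\sup_{B(x,2\ell)}|\nabla^jF|$.
Using this in each variable of a kernel $J$, we get
\begin{equation}\label{taylor}
J[\zeta_x,\zeta_{x'}]\lesssim\sum_{k=0}^4\delta^{(2s)\vee k}
\sup_{B(x,2\ell)\times B(x',2\ell)}|\nabla^kJ| .
\end{equation}

\textbf{Step 2:} We compare $V(r)$ with
\begin{equation*}
\overline V(r)=\delta^2\sum_{i=0}^{n-1}\int_0^T\sum_{x\in\GG}
K[\zeta_x,\zeta_{x+r\delta\be}]\dd u
\end{equation*}
and prove that
\begin{equation}\label{fluct}
\EE[|V(r)-\overline V(r)|]\lesssim\delta^{2(s\wedge\alpha)}\le\delta^{2\alpha-2+2\nu}.
\end{equation}

Write $K=K^\flat+K^\sharp$, where $K^\flat$ is the part $t\le\delta^2$ of \eqref{subord}.
As in \eqref{Kder}, $\nabla^kK^\sharp\lesssim1+(d+\delta)^{2\alpha-2-k}$. By \eqref{taylor},
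\begin{equation*}
\sum_{x'}|K^\sharp[\zeta_x,\zeta_{x'}]|
\lesssim\sum_{k=0}^4\delta^{(2s)\vee k}\,\delta^{-2}(1+\delta^{2\alpha-k})
\lesssim\delta^{2(s\wedge\alpha)-2}.
\end{equation*}
Let $u_*$ be the smallest positive $u_j$. By \eqref{gauss} and \eqref{levi},
\begin{equation*}
\sum_{x'}|K^\flat[\zeta_x,\zeta_{x'}]|
\le C\int_0^{\delta^2}t^{\alpha-1}\Bigl(\frac1{t+u_*}+\frac1{\delta^2}\Bigr)\dd t,
\end{equation*}
and the integral of the right side over $u\in[0,T]$ is at most $Cp\delta^{2\alpha}$.
Hence the operator norm of the matrix $(K[\zeta_x,\zeta_{x'}])_{x,x'}$ is bounded by a
deterministic function $\Lambda(u)$ with
$\int_0^T\Lambda(u)\dd u\lesssim\delta^{2(s\wedge\alpha)}$.

This matrix is the quadratic covariation density of the vector martingale
$\mathbf M_u=(\int_0^u\langle\zeta_x,\dd W^Q_{iT+u'}\rangle)_x$, which has at most $Cm$
nonzero components. Let $\mathsf S$ be the symmetrized shift by $r\delta\be$, so that
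$\|\mathsf S\|\le1$. It\^o's formula gives
\begin{equation*}
\sum_xM_i(x)M_i(x+r\delta\be)-\int_0^T\sum_xK[\zeta_x,\zeta_{x+r\delta\be}]\dd u
=2\int_0^T\mathbf M_u^{\mathsf T}\mathsf S\,\dd\mathbf M_u .
\end{equation*}
The second moment of the right side is at most
$4\int_0^T\Lambda(u)\EE[|\mathbf M_u|^2]\dd u\le Cm(\int_0^T\Lambda)^2$.
These terms are orthogonal for different $i$, and $\delta^2\sqrt{nm}\le C$.
This proves \eqref{fluct} with $M_i$ in place of $Z_i$.
Finally, $\EE[M_i(x)^2]\le\int_0^T\Lambda$. By \eqref{ZM} and the Cauchy--Schwarz inequality,
replacing $M_i$ by $Z_i$ costs
$\lesssim\delta^2nm\,\delta^{2+s}\delta^{s\wedge\alpha}\lesssim\delta^{2(s\wedge\alpha)}$.

\textbf{Step 3:} We identify the form of $\overline V(r)$.
With $c_\alpha=\Gamma(2-\alpha)/(4^\alpha\pi\Gamma(\alpha))$, let
\begin{equation*}
R(x)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}\{g_t(x)-g_t(\delta\be)\}\dd t
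=c_\alpha\frac{|x|^{2\alpha-2}-\delta^{2\alpha-2}}{1-\alpha},\qquad
\Psi=\pd_1^2\pd_2^2R,
\end{equation*}
where the quotient is extended continuously to $\alpha=1$.
We claim that there is a random signed measure $\Pi$ on $B(0,3\ell)$,
\emph{not depending on $r$}, with total variation at most $C$ and
$\Pi(\RR^2)\ge cp^{-2}$, such that almost surely
\begin{equation}\label{form}
\overline V(r)-V_0(r)\lesssim\delta^{2\alpha-2+2\nu},\qquad
V_0(r)=\delta^4\int\Psi(r\delta\be+v)\Pi(\dd v),
\end{equation}
for $p^4\le r\le2p^7$.

Put $J(z,z')=K(z,z')-R(z-z')$. By \eqref{split} and $|\ee^{-\mu_0t}-1|\le Ct$ for $t\le1$,
we have, for $d\ge\delta$, $J\lesssim1+\delta^{2\alpha-2}$ and
$\nabla^kJ\lesssim1+\delta^{2\alpha-k}$ for $1\le k\le4$. So \eqref{taylor} gives
\begin{equation*}
J[\zeta_x,\zeta_{x+r\delta\be}]\lesssim\delta^{2\alpha}+\delta^{2\alpha-2+2s}+\delta^{2s}
\le3\delta^{2\alpha-2+2\nu}.
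\end{equation*}
Since $nT\le1$, we may replace $K$ by $R$ in $\overline V(r)$.

Fix $i$ and $u$, and introduce the following functions on $B(0,\ell)$:
\begin{equation*}
U_x(v)=\omega(x)\sigma_{iT+u}(x+v)\phi_u^x(x+v),\qquad
\overline U_x(v)=\omega(x)\sigma_{iT+u}(x)\overline\phi{}_u^x(v),\qquad
E_x=U_x-\overline U_x .
\end{equation*}
They vanish if $\omega(x)=0$. For $y\in\delta\mathbb Z^2$ with $3\ell\le|y|\le3p^7\delta$, let
\begin{equation*}
\beta_y(U,U')=\iint R(y+v'-v)U(v)U'(v')\dd v\dd v'.
\end{equation*}
Then $\beta_y(U,U')\lesssim\delta^{2\alpha-2}\|U\|_{L^1}\|U'\|_{L^1}$, and $\beta_y$ is
symmetric on even functions. With $x'=x+y$ and $O=\overline U_{x'}-\overline U_x$,
this symmetry gives the identity
\begin{align*}
\beta_y(U_x,U_{x'})
&=\beta_y(E_x+\tfrac12\overline U_x,\overline U_x)
+\beta_y(\overline U_{x'},E_{x'}+\tfrac12\overline U_{x'})\\
&\quad+\beta_y(E_x,O)-\beta_y(O,E_{x'})+\beta_y(E_x,E_{x'})-\tfrac12\beta_y(O,O).
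\end{align*}
By \eqref{phi}, [A1] and [A2], the $L^1$-norms of $E_x$, $E_{x'}$ and $O$ are
$\lesssim\delta^\gamma$. The second line is thus $\lesssim\delta^{2\alpha-2+2\gamma}$,
and $\gamma\ge\nu$. Each term on the right of the first line involves only one site.
Sum over all $x\in\GG$, and use $x'$ as the summation index in the second term.
We obtain
\begin{equation}\label{Cy}
\mathcal C(y)-\int R(y+v)\Pi_0(\dd v)\lesssim\delta^{2\alpha-2+2\nu},\qquad
\mathcal C(y)=\delta^2\sum_i\int_0^T\sum_x\beta_y(U_x,U_{x+y})\dd u,
\end{equation}
where $\Pi_0$ is a signed measure on $B(0,2\ell)$ that does not depend on $y$ and has total
variation at most $C$. Up to an error $\lesssim\delta^\gamma$, its total mass is
\begin{equation*}
\sum_i\int_0^T\varkappa_u^2\,\delta^2\sum_x\omega(x)^2\sigma_{iT+u}(x)^2\dd u
\ge\frac{cn\Delta}{p}\ge\frac c{p^2},
\end{equation*}
by \eqref{mass} and [A2].
With $R$ in place of $K$, $\overline V(r)$ is obtained by applying the centered second
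differences of step $\delta$ in both coordinates to $\mathcal C$ at $r\delta\be$.
The same operation turns $R$ into $\delta^4$ times the convolution of $\Psi$ with a
probability measure on $[-\delta,\delta]^2$.
Let $\Pi$ be the convolution of $\Pi_0$ with this measure.
Then \eqref{Cy} implies \eqref{form}.

\textbf{Step 4:} It remains to extrapolate.
We have $\pd_2R(x)=-2c_\alpha x_2|x|^{2\alpha-4}$. Hence $\Psi$ is homogeneous of degree
$2\alpha-6$, has a bounded holomorphic extension to a fixed complex neighborhood of $\be$,
and satisfies
\begin{equation*}
\Psi(\be)=-2c_\alpha(4-2\alpha)(5-2\alpha)\le-c .
\end{equation*}
Therefore
\begin{equation*}
V_0(r)=\delta^{2\alpha-2}r^{2\alpha-6}H(1/r),\qquad
H(\varsigma)=\int\Psi(\be+\varsigma v/\delta)\Pi(\dd v).
\end{equation*}
On the complex disc $|\varsigma|\le2p^{-4}$, $H$ is holomorphic and
$|H(\varsigma)-H(0)|\le Cp^{-3}$, while $|H(0)|\ge cp^{-2}$.
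So $\log\{H(\varsigma/2)/H(\varsigma)\}$ is holomorphic and bounded by $1$ on this disc,
and it vanishes at $0$. For $|\varsigma|\le p^{-4}$, it differs from its Taylor polynomial of
degree $p$ by at most $2^{-p}$. By \eqref{weights},
\begin{equation*}
\Bigl|\sum_ra_r\log\frac{V_0(2r)}{V_0(r)}-(\alpha-3)\log4\Bigr|\le2^{1-p}.
\end{equation*}
Let $\mathcal E=\max_{p^4\le r\le2p^7}|V(r)/V_0(r)-1|$.
There are $\lesssim1$ lags, and $1/V_0(r)\lesssim\delta^{2-2\alpha}$.
Thus \eqref{fluct} and \eqref{form} give $\EE[\mathcal E]\lesssim\delta^{2\nu}$.
If $\mathcal E\le1/2$, then $|\widehat\alpha-\alpha|\le C(\mathcal E+2^{-p})$.
Otherwise $|\widehat\alpha-\alpha|\le2\le4\mathcal E$.
Taking expectations proves the theorem.
\qed

\subsection{Proof of Theorem \ref{th2}}
From now on $-A_\theta=\nabla^2$, $f=0$, $\xi=0$ and $\mu_0=0$, and the data are Gaussian.
We use the following consequence of Pinsker's inequality, in which $\|\cdot\|_F$ is the
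Frobenius norm:
\begin{equation}\label{pinsker}
\TV(N(0,\Sigma),N(0,\Sigma'))\le C\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F .
\end{equation}
Fix a smooth function $0\le\chi\le1$ that equals $1$ on $D_{3b/4}$ and is supported in
$D_{b/2}$.

\begin{lem}\label{lemeig}
If $\sigma=\chi$ or $\sigma=1$, the smallest eigenvalue of the covariance matrix $\Sigma$ of
$\PP_{\alpha,\sigma}$ is at least $c\Delta^\alpha$.
\end{lem}
\begin{proof}
Choose $\Theta_0\in C_c^\infty((-1/2,1/2)^3)$ with $\Theta_0(0)=1$.
For a vector $\mathbf v=(v_{i,x})$, put
\begin{equation*}
\Theta(t,z)=\sum_{i,x}v_{i,x}\Theta_0\Bigl(\frac t\Delta-i,\frac{z-x}\delta\Bigr),\quad
F=(\pd_t-\nabla^2)\Theta,\quad
\phi_u=\sum_{i\Delta>u}\sum_xv_{i,x}q_{i\Delta-u}(x,\cdot).
\end{equation*}
Since $\sigma F=F$, Duhamel's formula gives
\begin{equation*}
|\mathbf v|^2=\sum_{i,x}v_{i,x}\Theta(i\Delta,x)=\int_0^1\langle\sigma\phi_u,F_u\rangle\dd u
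\le(\mathbf v^{\mathsf T}\Sigma\mathbf v)^{1/2}
\Bigl(\int_0^1\|Q^{-1/2}F_u\|_{L^2}^2\dd u\Bigr)^{1/2}.
\end{equation*}
The summands of $\Theta$ have disjoint supports. Hence
$\int\|F_u\|_{L^2}^2\dd u\le C|\mathbf v|^2$ and
$\int\|\nabla^2F_u\|_{L^2}^2\dd u\le C\delta^{-4}|\mathbf v|^2$.
By H\"older's inequality in the basis $(e_l)$, the last integral in the display is at most
$C\delta^{-2\alpha}|\mathbf v|^2$.
\end{proof}

Let $\BB$ be the Banach space of kernels $\rho=\sum_j\phi_j\otimes\phi_j'$ on
$\overline D{}^2$, with norm $\|\rho\|_\BB=\inf\sum_j\|\phi_j\|_s\|\phi_j'\|_s$.
Pointwise products satisfy $\|\rho\rho'\|_\BB\le C\|\rho\|_\BB\|\rho'\|_\BB$.
We call $\sum_j\phi_j\otimes\phi_j$ a \emph{positive kernel of mass} $\sum_j\|\phi_j\|_s^2$.
By polarization, a symmetric $\rho\in\BB$ is a difference of two positive kernels,
each of mass at most $2\|\rho\|_\BB$.

\begin{lem}\label{lemB}
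Let $0<\epsilon\le6$. Suppose that $J\in C^9(\RR^4)$ vanishes for $d>\epsilon$ and satisfies
$|\nabla^kJ|\le A\epsilon^{-k}$ for $k\le9$. Then $\|J\|_\BB\le CA\epsilon^{-2s}$.
\end{lem}
\begin{proof}
Let $\widehat J_\eta(z')=\int J(z'+v,z')\ee^{-\mathrm i\eta\cdot v}\dd v$. Then
$J(z,z')=(2\pi)^{-2}\int\ee^{\mathrm i\eta\cdot z}\ee^{-\mathrm i\eta\cdot z'}
\widehat J_\eta(z')\dd\eta$.
Integration by parts gives
$|\nabla^j\widehat J_\eta|\le CA\epsilon^{2-j}(1+\epsilon|\eta|)^{-7}$ for $j\le2$.
So the real part of the integrand has $\BB$-norm at most
$CA\epsilon^{2-2s}(1+\epsilon|\eta|)^{2s-7}$. Integrating over $\eta$ gives the claim.
\end{proof}

Let $K_0$ and $K_1$ be the kernels \eqref{subord} for $\alpha$ and $\alpha+h$,
where $0<h\le(2-\alpha)/2$.
A rapidly oscillating volatility multiplies $K_j$ by the time average of
$\sigma_t\otimes\sigma_t$. We will find averages that make the two products equal for
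$d>\delta$, and make their difference for $d\le\delta$ invisible on the grid.

\textbf{Step 1:} We match the kernels away from the diagonal.
Fix a smooth symmetric function $\Xi$ that equals $1$ on $D_{b/2}^2$ and is supported in
$D_{b/4}^2$, and put $\Upsilon=\Xi/K_0$.
Restricting \eqref{subord} to $t\in[1,2]$ and to $t\in[d^2,2d^2]$ shows that
$K_0\ge c(1+d^{2\alpha-2})$ on $D_{b/4}^2$. By \eqref{Kder},
\begin{equation}\label{Ups}
|\nabla^k\Upsilon|\le Cd^{2(1-\alpha)_+-k}\log^k(3/d).
\end{equation}
Let $\overline z=(z+z')/2$. Put $\overline\rho=0$ if $\alpha\le1$, and
$\overline\rho(z,z')=K_1(\overline z,\overline z)/K_0(\overline z,\overline z)-1$ if $\alpha>1$.
The function $\overline\rho$ and its derivatives are $\OO(h)$ on $D_{b/4}^2$.
On that set, the kernel $E=K_1-(1+\overline\rho)K_0$ satisfies
\begin{equation}\label{Eder}
d^k|\nabla^kE|+|(\nabla_z+\nabla_{z'})^jE|\le Chd^{2\alpha-2}\log^2(3/d),
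\qquad k\le9,\ j\le2 .
\end{equation}
For $\alpha\le1$, this follows by differentiating \eqref{split} in $\alpha$, because
$\nabla_z+\nabla_{z'}$ acts only on $S$.
For $\alpha>1$, write $E=\widetilde K_1-\widetilde K_0-\overline\rho\widetilde K_0$ with
$\widetilde K_j=K_j(z,z')-K_j(\overline z,\overline z)$, and argue in the same way with two
more facts. First, $|g_t(x)-g_t(0)|\le Ct^{-1}(1\wedge|x|^2/t)$ and
$|\nabla g_t(x)|\le|x|t^{-1}g_t(x)$. Second, by symmetry,
$S(z,z')-S(\overline z,\overline z)$ vanishes to second order on the diagonal.

Let $\epsilon=\delta p^{-5}$. Let $\vartheta$ be a smooth function that equals $1$ on
$[0,1/2]$ and $0$ on $[1,\infty)$. Define the symmetric kernels
\begin{equation*}
E^\circ=\Xi E\vartheta(d/\epsilon),\qquad
\rho_*=\Xi\overline\rho+\Upsilon E\{1-\vartheta(d/\epsilon)\}.
\end{equation*}
Then
\begin{equation}\label{match}
K_1=K_0(1+\rho_*)+E^\circ\quad\text{on }D_{b/2}^2 .
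\end{equation}
Note that $2\alpha-2+2(1-\alpha)_+-2s=-2s_\alpha$.
Decompose $1-\vartheta(d/\epsilon)$ into the pieces
$\vartheta(d/2^j\epsilon)-\vartheta(d/2^{j-1}\epsilon)$, $j\ge1$.
Lemma \ref{lemB}, \eqref{Ups} and \eqref{Eder} give
\begin{equation}\label{rhostar}
\|\rho_*\|_\BB\le Ch+Ch\sum_{j\ge1:\,2^j\epsilon\le6}
(2^j\epsilon)^{-2s_\alpha}\log^C\frac{18}{2^j\epsilon}.
\end{equation}

\textbf{Step 2:} We construct a correction near the diagonal.
Take a smooth probability density $\psi$ supported in $B(3\be,1)$, and write
$\psi_t=t^{-2}\psi(\cdot/t)$. With the weights \eqref{weights}, put
\begin{equation*}
\Phi=\sum_ra_r\psi_{\delta p^3/r}.
\end{equation*}
Then $\|\Phi\|_{L^1}\le2$, $|\nabla^k\Phi|\le C\epsilon^{-2-k}$, and $\Phi$ is supported in
$\{y:y_1\ge2p\epsilon,\ |y|\le4\delta/p\}$. By \eqref{weights},
\begin{equation}\label{moments}
\int\Phi(y)P(y)\dd y=P(0)\quad\text{for every polynomial $P$ on $\RR^2$ of degree at most $p$.}
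\end{equation}
Define operators on kernels by
\begin{equation*}
\mathcal SF(z,z')=\int\Phi(y)F(z-y,z')\dd y,\quad
\mathcal S'F(z,z')=\int\Phi(y)F(z,z'+y)\dd y,
\end{equation*}
and $\mathcal R=(1-\mathcal S)(1-\mathcal S')$. For a site $x$, put
\begin{gather*}
B_x(z,z')=\psi_\epsilon(z-x)\psi_\epsilon(x-z'),\qquad
H_x(z,z')=\chi(z)\chi(z')\int_0^\Delta q_u(x,z)q_u(x,z')\dd u,\\
\mathcal N_x(F)=\iint H_x\,\mathcal RF\,\dd z\dd z'.
\end{gather*}
By \eqref{gauss}, $H_x\le C(|z-x|^2+|z'-x|^2)^{-1}$.
Integration over $u\in[\epsilon^2,2\epsilon^2]$ shows that $H_x\ge c\epsilon^{-2}$ on the
support of $B_x$. The kernel $\mathcal RB_x-B_x$ has $L^1$-norm at most $8$, and on its
support $|z-x|\vee|z'-x|\ge p\epsilon$. Hence
\begin{equation}\label{nugget}
\mathcal N_x(B_x)\ge c\epsilon^{-2}-C(p\epsilon)^{-2}\ge c\epsilon^{-2}/2 .
\end{equation}
For a symmetric $\rho\in\BB$, we can therefore define
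\begin{equation}\label{defF}
F_0=E^\circ\rho,\qquad \tau_x=-\frac{\mathcal N_x(F_0)}{\mathcal N_x(B_x)},\qquad
F=F_0+\sum_x\tau_xB_x,
\end{equation}
where the sum is over all sites. Writing $\operatorname{sym}$ for symmetrization in
$(z,z')$, we set
\begin{equation*}
\mathcal T\rho=\rho_*\rho+\Upsilon\operatorname{sym}(F_0-\mathcal RF).
\end{equation*}
The map $\mathcal T$ is linear, and \eqref{match} gives
\begin{equation}\label{resid}
K_1\rho-K_0(\rho+\mathcal T\rho)=\operatorname{sym}(\mathcal RF)\quad\text{on }D_{b/2}^2 .
\end{equation}

\textbf{Step 3:} We bound $\mathcal T$ on the symmetric part of $\BB$.
Let $\|\rho\|_\BB\le1$. By \eqref{Eder},
\begin{equation}\label{slices}
\|F_0(\cdot+v,\cdot)\|_s\le Ch|v|^{2\alpha-2}\log^2(3/|v|)\mathbf 1_{\{|v|\le\epsilon\}},
\qquad \int\|F_0(\cdot+v,\cdot)\|_s\dd v\lesssim h\delta^{2\alpha}.
\end{equation}
The kernel $F_0-\mathcal RF_0$ is a signed sum of the three kernels
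\begin{align*}
\mathcal SF_0(z,z')&=\int\Phi(z-z'-v)F_0(z'+v,z')\dd v,\\
\mathcal S'F_0(z,z')&=\int\Phi(z-z'-v)F_0(z,z-v)\dd v,\\
\mathcal S'\mathcal SF_0(z,z')&=\iint\Phi(y)\Phi(z-z'-y-v)F_0(z'+y+v,z'+y)\dd v\dd y .
\end{align*}
Each integrand is a function of $z$ alone or of $z'$ alone, controlled by \eqref{slices},
multiplied by a translate of $\Phi(z-z')$ supported in $\{\epsilon\le d\le\delta\}$.
By \eqref{Ups} and Lemma \ref{lemB} at scale $\delta$, the product of such a translate with
$\Upsilon$ has $\BB$-norm $\lesssim\delta^{2(1-\alpha)_+-2-2s}$. Thus
\begin{equation*}
\|\Upsilon(F_0-\mathcal RF_0)\|_\BB\lesssim h\delta^{-2s_\alpha}.
\end{equation*}
The same formulas give
$F_0-\mathcal RF_0\lesssim h\delta^{2\alpha-2}\mathbf 1_{\{d\le\delta\}}$. Also
$\int H_x(z'+v,z')\dd z'\le\int_0^\Delta g_{2u}(v)\dd u\le C\log(3/|v|)$.
With \eqref{slices}, we get $\mathcal N_x(F_0)\lesssim h\delta^{2\alpha}$, and
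\eqref{nugget} gives
\begin{equation}\label{tau}
\tau_x\lesssim h\delta^{2\alpha+2}.
\end{equation}
The kernels $\mathcal RB_x$ are supported in the disjoint sets
$B(x,\delta/4)^2\cap\{d\ge\epsilon\}$, and $|\nabla^k\mathcal RB_x|\le C\epsilon^{-4-k}$.
So Lemma \ref{lemB} gives
$\|\Upsilon\sum_x\tau_x\mathcal RB_x\|_\BB\lesssim h\delta^{-2s_\alpha}$.
Combining these bounds with \eqref{rhostar}, we find that
$\|\mathcal T\|\lesssim h\delta^{-2s_\alpha}$ if $s_\alpha\ge0$, and
$\|\mathcal T\|\le Ch$ if $s_\alpha<0$.
We choose $C$ and $h_0$ in the theorem so that $\|\mathcal T\|\le1/10$.

Starting from $\kappa_0=1$, write recursively
$\mathcal T\kappa_j=\kappa_{j+1}'-\kappa_{j+1}$, where $\kappa_{j+1}$ and $\kappa_{j+1}'$
are positive kernels of mass at most $5^{-j-1}$. Put
\begin{equation}\label{rhos}
\rho_1=1+\sum_{j\ge1}\kappa_j,\qquad
\rho_0=\rho_1+\mathcal T\rho_1=1+\sum_{j\ge1}\kappa_j'.
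\end{equation}
Both $\rho_0-1$ and $\rho_1-1$ are positive kernels of mass at most $1/4$.

\textbf{Step 4:} We show that the residual \eqref{resid} is invisible.
Put $k_{u,x}=\chi q_u(x,\cdot)$. For sampling times $t,t'$ and sites $x,x'$, let
\begin{equation}\label{Sigma}
\Sigma^{(j)}_{(t,x),(t',x')}=\int_0^{t\wedge t'}(K_j\rho_j)[k_{t-u,x},k_{t'-u,x'}]\dd u,
\qquad j=0,1 .
\end{equation}
Let $F$ be given by \eqref{defF} with $\rho=\rho_1$, and put
$k^\pm_{u,x}(z)=k_{u,x}(z)-\int\Phi(y)k_{u,x}(z\pm y)\dd y$.
By \eqref{resid}, $\Sigma^{(1)}-\Sigma^{(0)}$ is the symmetrization of the matrix with entries
\begin{equation}\label{entry}
\int_0^{t\wedge t'}F[k^+_{t-u,x},k^-_{t'-u,x'}]\dd u .
\end{equation}
We have $\|k^\pm_{u,x}\|_{L^1}\le3$. By \eqref{slices} and \eqref{tau}, the integral of $|F|$
in either variable is bounded, uniformly in the other. We claim that, uniformly for $u\le1$,
\begin{equation}\label{small}
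k^\pm_{u,x}(z)\ \text{ is negligible if }\ u\ge\Delta\ \text{ or }\ |z-x|\ge\delta/4 .
\end{equation}

If $\operatorname{dist}(z,D_b)\ge b/8$, each derivative of $k_{u,x}$ is bounded on
$B(z,\delta)$, uniformly in $u$, $x$ and $N$. Then \eqref{small} follows from
\eqref{moments} and Taylor expansions of arbitrary fixed order.
Otherwise $\chi=1$ on $B(z,\delta)$. For a unit vector $\mathbf n$ and $\varsigma\in\mathbb C$,
\begin{equation*}
|g_u(z-x+\varsigma\mathbf n)|=\frac1{4\pi u}
\exp\Bigl(-\frac{|z-x+\mathbf n\operatorname{Re}\varsigma|^2-(\operatorname{Im}\varsigma)^2}{4u}\Bigr).
\end{equation*}
Under either condition in \eqref{small}, this is at most $C\delta^{-2}$ for
$|\varsigma|\le\delta/16$. The other images of $x$ contribute a bounded amount to $q_u$.
By Cauchy's estimates, $k_{u,x}$ differs on $B(z,4\delta/p)$ from its Taylor polynomial of
degree $p$ by at most $C\delta^{-2}(64/p)^p$. Now \eqref{moments} gives \eqref{small}.

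If $t\ne t'$, one of $t-u$ and $t'-u$ is at least $\Delta$.
If $x\ne x'$, then $|z-x|\ge\delta/4$ or $|z'-x'|\ge\delta/4$ on the support of $F$, where
$d\le8\epsilon$. In both cases, \eqref{small} shows that \eqref{entry} is negligible.
Suppose that $(t,x)=(t',x')$. By \eqref{small}, we may discard the range $t-u\ge\Delta$ and
the kernels $B_{x''}$ with $x''\ne x$. What remains is $\mathcal N_x(F_0+\tau_xB_x)$,
which is zero by \eqref{defF}.

Thus all entries of $\Sigma^{(1)}-\Sigma^{(0)}$ are uniformly negligible.
By \eqref{rhos}, $\Sigma^{(0)}$ dominates the covariance matrix of $\PP_{\alpha,\chi}$.
Lemma \ref{lemeig} and \eqref{pinsker} show that
$\TV(N(0,\Sigma^{(0)}),N(0,\Sigma^{(1)}))$ is negligible.

\textbf{Step 5:} We realize $\rho_j$ by a volatility.
Write $\rho_j=1+\sum_i\phi_i\otimes\phi_i$ with $\phi_i\ne0$ and
$\mathfrak m=\sum_i\|\phi_i\|_s^2\le1/4$.
Partition $[0,1)$ into intervals $I_i^\pm$ of length $\|\phi_i\|_s^2/(2\mathfrak m)$.
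Put $\varphi_u=\pm\sqrt{\mathfrak m}\,\phi_i/\|\phi_i\|_s$ for $u\in I_i^\pm$, and extend
$\varphi$ periodically. If $\mathfrak m=0$, put $\varphi=0$. Then
\begin{equation*}
\|\varphi_u\|_s\le\frac12,\qquad\int_0^1(1+\varphi_u)\otimes(1+\varphi_u)\dd u=\rho_j .
\end{equation*}
For $k\in\mathbb N$, the field $\sigma_t^{(j)}=\chi(1+\varphi_{kt})$ satisfies [A2] with a
constant $L_0(b,s)$.
The covariance of the data is given by \eqref{Sigma} with $\rho_j$ replaced by
$(1+\varphi_{ku})\otimes(1+\varphi_{ku})$.
Keep $N$ fixed and let $k\to\infty$. The indicator of $\{u:ku\in I_i^\pm+\mathbb Z\}$
converges weak-$*$ in $L^\infty(0,1)$ to $|I_i^\pm|$. All integrands are dominated by a
constant times the integrable function $K_j[k_{t-u,x},k_{t'-u,x'}]$.
Hence the covariance matrix converges to $\Sigma^{(j)}$, which is nonsingular.
Taking $k=k(N)$ so large that the two laws are within $\ee^{-N}$ of their limits in total
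variation, we obtain the theorem from Step 4.
\qed

\subsection{Proof of Theorem \ref{th3}}
\textbf{Step 1:} We imitate a change of $\alpha$ by a periodic volatility.
For $\varphi\in C_c^\infty((0,1))$ and $y>0$, put
\begin{equation*}
\mathcal L_\varphi(y)=\frac{2y}{1-\ee^{-2y}}\int_0^1\ee^{-2yu}\varphi(u)\dd u,\qquad
\Omega(y)=y^{-1/4}\vee y^{\alpha/4}.
\end{equation*}
The functions $\mathcal L_\varphi/\Omega$ are dense in $C_0((0,\infty))$.
Indeed, suppose that a finite signed measure annihilates them.
After multiplication by the positive function $2y/\{(1-\ee^{-2y})\Omega(y)\}$, this measure
has a Laplace transform that vanishes on an interval, so it is zero.
Given $\eta\in(0,1)$, we can therefore choose $\varphi$ with
$|\mathcal L_\varphi(y)-\log y|\le\eta\Omega(y)$ for all $y>0$.
Extend $\varphi$ periodically, and let
\begin{equation*}
\sigma_t^2=\Delta^{-h}\{1+h\varphi(-t/\Delta)\}.
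\end{equation*}
Under both $(\alpha,1)$ and $(\alpha+h,\sigma)$, the coordinates
$x_l(i\Delta)=\langle X_{i\Delta},e_l\rangle$ are independent Gaussian autoregressions that
start at zero and have coefficients $\ee^{-y_l}$, where $y_l=\lambda_l\Delta$.
The second innovation variance divided by the first is $\varrho(y_l)$, where
$\varrho(y)=y^{-h}\{1+h\mathcal L_\varphi(y)\}$.
For $h\le1/8$, the second derivative of $\varrho$ in $h$ is at most $C_\varphi\Omega(y)$ in
absolute value. Hence, for all $h$ below a threshold depending on $\eta$,
\begin{equation}\label{ratio}
|\varrho(y)-1|\le2\eta h\,\Omega(y),\qquad y>0 .
\end{equation}
The constants below do not depend on $\eta$ or $h$. We will use
\begin{equation}\label{count}
\sum_{y_l\le1}y_l^{-1/2}+\sum_{y_l>1}y_l^{-1-\alpha/2}\le CN .
\end{equation}

\textbf{Step 2:} For (i), take $h=B/\sqrt{mN}$.
Then $\sigma-1=\OO(N^{-1}\log N)$ uniformly, and $\sigma$ has a bounded Lipschitz constant.
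This gives the stated convergence of $\sigma$.

First change only the coordinates with $y_l>1$.
Under $(\alpha,1)$, the covariance matrix of $(x_l(i\Delta))_i$ for such an $l$ has norm at
most $C\lambda_l^{-1-\alpha}=C\Delta^{1+\alpha}y_l^{-1-\alpha}$.
For $y>1$, we have $\Omega(y)y^{-1-\alpha}\le C\int_0^1v^{\alpha/2}\ee^{-vy}\dd v$.
Summing over $l$ in the order of positive semidefinite matrices, and using \eqref{ratio} and
\eqref{gauss}, we see that the covariance matrix of the data changes in operator norm by
at most
\begin{equation*}
C\eta h\Delta^{1+\alpha}\int_0^1v^{\alpha/2}\max_x\sum_{x'}q_{v\Delta}(x,x')\dd v
\le C\eta h\Delta^\alpha .
\end{equation*}
By Lemma \ref{lemeig} and \eqref{pinsker}, the law changes by at most $C\eta h\sqrt{mN}$ in
total variation.

Next change the coordinates with $y_l\le1$, and apply \eqref{pinsker} to their innovations.
By \eqref{ratio} and \eqref{count}, the law changes by at most
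$C\{N\sum_{y_l\le1}(\varrho(y_l)-1)^2\}^{1/2}\le C\eta hN$.
The total change is at most $C\eta B$, and (i) follows by taking $\eta$ small.

\textbf{Step 3:} For (ii), let $h$ be fixed.
Since $\check\alpha$ is invariant under scaling of the data, the factor $\Delta^{-h}$ in
$\sigma^2$ does not affect its law. Without that factor, $\sigma$ takes values in $[1/2,2]$
for small $h$.

Let $X^0=\sum_lx_le_l$ be the solution for $(\alpha,1)$.
At the sampling times, $X^1=\sum_l\varrho(y_l)^{1/2}x_le_l$ has the law of the solution for
$(\alpha+h,\sigma)$. On either grid, a triple increment of $x_le_l$ has variance at most
$C\Delta^{1+\alpha}y_l^{-1-\alpha}(1\wedge y_l)^3$. By \eqref{ratio} and \eqref{count},
\begin{equation*}
\EE[\mathcal Q(X^1-X^0)+\mathcal Q'(X^1-X^0)]\le C\eta^2h^2\Delta^\alpha .
\end{equation*}
So both terms are at most $\eta h^2\Delta^\alpha$ with probability at least $1-C\eta$.
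It is shown in \cite[Section 4]{TKUd} that $\Delta^{-\alpha}\mathcal Q(X^0)$ and
$(4\Delta)^{-\alpha}\mathcal Q'(X^0)$ converge in probability to the same positive constant.
Since $\mathcal Q^{1/2}$ and $\mathcal Q'^{1/2}$ are seminorms, for small $\eta$ we have
$|\check\alpha(X^1)-\alpha|\le C\sqrt\eta\,h$ with probability at least $1-C\eta-o(1)$.
Taking $\eta$ small proves (ii).
\qed

\subsection{Proof of Corollary \ref{cor}}
The upper bound is Theorem \ref{th1}.
If two models have damping parameters $\alpha$ and $\alpha+h$, every estimator has risk at
least $h(1-\TV)/2$ in one of them.
Suppose that $\max I<1+s$, and fix $\alpha$ in the interior of $I$.
We apply this bound to the pair in Theorem \ref{th2} if $s_\alpha\le1$, and to the pair in
Theorem \ref{th3}(i) if $s_\alpha>1$.
Since $|\nu(s,\alpha+h)-\nu(s,\alpha)|\le h$ and $(mN)^h\to1$, the lower bound follows.
If $\max I>1+s$, choose an interior point $\alpha>1+s$.
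Theorem \ref{th2} then gives two models with a fixed gap $h$ and $\TV\to0$,
which rules out uniform consistency.
\qed

\end{document}
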